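# A Line-by-Line Proof of the Corrected Gradient Formula for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

When a discontinuous function is smoothed by random noise, the gradient of the result is the average classical gradient plus a surface integral of the jumps. This is the main theorem of Scheffler et al. [2026], who deduce it from the jump formula for distributions. We give a short, self-contained proof. The product of the function and the noise density is integrable, so its total change along almost every line of a given direction is zero. Integrating this fact over the lines gives the formula. The proof uses no distributions, divergence theorem or partition of unity, and it needs no separate treatment of corners, unbounded gradients or surfaces of infinite area.

## 1 Introduction

Simulators with hard contact produce discontinuous objectives. Randomized smoothing makes these objectives differentiable, but averaging sampled gradients gives the wrong derivative, because the samples do not see the jumps. Scheffler et al. [2026, Thm. 1] identify the missing term. They allow surfaces that are differentiable only almost everywhere, and gradients that are merely integrable.

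Their derivation cites two results: the distributional jump formula [Golse, 2010, Thm. 3.5.7], which rests on the Gauss–Green theorem, and the rule for differentiating a convolution [Rudin, 1974, Thm. 6.30]. Related formulas have similar foundations. Lee et al. [2018] combine differentiation over moving domains with the divergence theorem. Mikkelsen and Hansen [2018, Thm. 2.4] apply a generalized Gauss–Green theorem to pieces that are locally Lipschitz up to boundaries of locally finite area.

A second approach, the closest to ours, works on lines, in the manner of Stein [1981]. Tibshirani [2015, Lemmas 4–5] extends Gaussian integration by parts to finitely many jumps per line. Chevallier et al. [2021, App. B] integrate by parts across piecewise smooth boundaries with finitely many transversal crossings per line. Lakshtanov [2026] gives a short Gaussian derivation for smooth surfaces, each transversal to a fixed direction. These hypotheses are stronger than those of the theorem considered here. Slicing by lines is also a standard tool for functions of bounded variation [Ambrosio et al., 2000, Sec. 3.11].

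We show that the argument on lines proves the full theorem by elementary means. Three choices keep it short:

- We integrate over entire lines, so the individual smooth regions never appear.
- We take a generic direction, so tangencies are discarded together with the corners.
- We allow countably many crossings, so no bound on the surface area is needed.

Each device is classical, and the contribution is their combination into a complete proof.

Section 2 fixes the setting, Section 3 proves the theorem, and Section 4 gives examples. The two supporting lemmas are proved in Appendix A.

## 2 Background

### 2.1 Randomized smoothing

Let $p$ be a smooth symmetric probability density on $\mathbb R^n$. The smoothed version of $f:\mathbb R^n\to\mathbb R$ and the zeroth-order expression of its gradient are

$$f_p(x)=\mathbb E_{\omega\sim p}[f(x+\omega)]=\int f(z)\,p(z-x)\,dz, \tag{1}$$

$$\nabla f_p(x)=-\int f(z)\,\nabla p(z-x)\,dz. \tag{2}$$

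Scheffler et al. [2026, Eqs. (1) and (3)] take both identities as part of their setting. We do the same, with the integrals understood as absolutely convergent. Section 3.2 examines the role of (2).

### 2.2 Piecewise-$\mathcal C^1$ functions

We write $\xi$ for surface measure, that is, $(n-1)$-dimensional Hausdorff measure. We use only that it is a Borel measure, that it equals Lebesgue measure on hyperplanes, and that a $K$-Lipschitz map multiplies it by at most $K^{n-1}$.

The surfaces $\Sigma_1,\dots,\Sigma_m$, taken with their edges, are Borel sets with closed union $\Sigma$ and $\xi$-null pairwise intersections. The function $f$ is $\mathcal C^1$ off $\Sigma$, and we set $\nabla f=0$ on $\Sigma$. From the terms "oriented, almost everywhere differentiable hypersurface" and "piecewise-$\mathcal C^1$" we retain just two properties, at $\xi$-almost every $z\in\Sigma_i$.

**(T) Tangent plane.** There is a unit normal $\nu(z)$ such that $\nu(z)\cdot(z'-z)=o(\|z'-z\|)$ as $z'\to z$ in $\Sigma_i$.

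**(L) One-sided limits.** There are numbers $f^\pm(z)$ such that, whenever $\pm\,\nu(z)\cdot w>0$, we have $f(z+tw)\to f^\pm(z)$ as $t\to0^+$ with $z+tw\notin\Sigma$.

The vector jump is $s_f=(f^+-f^-)\,\nu$, and $\nu$ and $s_f$ are taken to be Borel. Kinks count as surfaces with zero jump. "Almost everywhere" refers to $\xi$, as it must for $\int s_f\,d\xi$ to be defined.

Property (L) follows from the usual definition, in which the surfaces are closed and $f$ extends continuously to the closure of each smooth region. Indeed, suppose $z$ lies on a single surface and satisfies (T). Each cone $\{z+w:\pm\,\nu(z)\cdot w>\delta\|w\|\}$, with $0<\delta<1$, misses $\Sigma$ once truncated close enough to $z$. Being convex, it then lies in a single region.

## 3 Method

We first state two elementary facts and derive the theorem from them. We then compare the argument with the usual one and discuss the assumptions.

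### 3.1 Gradient correction via line crossings

The first fact is that the smooth changes and the jumps of an integrable function on $\mathbb R$ cancel.

**Lemma 1 (Zero total change).** *Let $C\subset\mathbb R$ be closed and countable. Let $g$ be $\mathcal C^1$ on $\mathbb R\setminus C$, with finite one-sided limits at each $c\in C$, and put $[g](c)=g(c^+)-g(c^-)$. If $g$ and $g'$ are integrable and the jumps are absolutely summable, then*

$$\int_{\mathbb R}g'(t)\,dt+\sum_{c\in C}[g](c)=0. \tag{3}$$

The second fact is that the shadow of a surface element equals its area times a cosine. It is a special case of the area formula [Federer, 1969, Sec. 3.2], and we prove it directly. For a unit vector $v$ and $y\in v^\perp$, write $\ell_y=y+\mathbb Rv$.

**Lemma 2 (Projected area).** *Let $S$ be a Borel set that satisfies (T) at every point, with a Borel normal $\nu$. Let $T=\{z\in S:\nu(z)\cdot v\ne0\}$. Then $\xi$ is $\sigma$-finite on $T$, every $T\cap\ell_y$ is countable, and for every Borel $\varphi\ge0$,*

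$$\int_{v^\perp}\ \sum_{z\in T\cap\ell_y}\varphi(z)\,dy=\int_T\varphi\,|\nu\cdot v|\,d\xi. \tag{4}$$

Integrating (3) over parallel lines by means of (4) gives the corrected gradient.

**Theorem 1** (Scheffler et al., 2026). *In the setting of Section 2, suppose that*

1. $\mathbb E_{\omega\sim p}\|\nabla f(x+\omega)\|<\infty$,
2. $\int_{\Sigma_i}p(z-x)\,\|s_f(z)\|\,d\xi(z)<\infty$ *for every $i$.*

*Then*

$$\nabla f_p(x)=\mathbb E_{\omega\sim p}[\nabla f(x+\omega)]+\sum_i\int_{\Sigma_i}p(z-x)\,s_f(z)\,d\xi(z). \tag{5}$$

The original statement asks for assumption 1 locally uniformly in $x$. We need it only at the point $x$.

*Proof.* Put $F(z)=f(z)\,p(z-x)$ and $s_F(z)=p(z-x)\,s_f(z)$. By (1), (2) and the two assumptions, $F$ and $\nabla F$ are integrable on $\mathbb R^n$, and $s_F$ is integrable on $\Sigma$. By the product rule and (2), the claim is that

$$V:=\int_{\mathbb R^n}\nabla F\,dz+\int_\Sigma s_F\,d\xi=0.$$

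*Step 1: choose a direction.* Remove a $\xi$-null Borel set from $\Sigma$, so that the surfaces become disjoint and (T) and (L) hold at every remaining point. Call the remaining set $S$. Lemma 2 applies to each surface, so its conclusions hold for $S$ by addition. Applied to the $n$ coordinate directions, it shows that $\xi$ is $\sigma$-finite on $S$.

For each $z\in S$, almost every unit vector $v$ satisfies $\nu(z)\cdot v\ne0$. By Fubini's theorem, almost every $v$ therefore satisfies it for $\xi$-almost every $z$. Fix such a $v$, and let $T=\{z\in S:\nu(z)\cdot v\ne0\}$.

The set $\Sigma\setminus T$ is $\xi$-null, and so is its projection onto $v^\perp$. Hence almost every line $\ell_y$ meets $\Sigma$ only in $T$, and thus in a closed countable set. In particular $\Sigma$ has zero volume, which justifies the use of the product rule above.

*Step 2: integrate over the lines.* By (L), a line of direction $v$ through $z\in T$ sees $F$ jump by

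$$j(z)=\operatorname{sgn}(\nu(z)\cdot v)\;p(z-x)\,\big(f^+(z)-f^-(z)\big),\qquad\text{so that}\qquad j\,|\nu\cdot v|=v\cdot s_F .$$

On almost every $\ell_y$, the functions $F$ and $v\cdot\nabla F$ are integrable, by Fubini's theorem. On almost every $\ell_y$ the jumps are absolutely summable, by (4) with $\varphi=|j|$. Lemma 1 then gives

$$\int_{\mathbb R}v\cdot\nabla F(y+tv)\,dt+\sum_{z\in T\cap\ell_y}j(z)=0 .$$

Integrate over $y\in v^\perp$, applying (4) to the positive and negative parts of $j$. The result is $v\cdot V=0$. This holds for almost every unit vector $v$, so $V=0$. $\square$

For the Heaviside function, $F(t)=p(t-x)\mathbf 1_{t>0}$ jumps by $p(-x)$ at the origin. Its smooth changes must add up to $-p(-x)$, and (2) gives $f_p'(x)=p(-x)$.

### 3.2 Further analysis

**Steps that disappear.** A proof through the classical Gauss–Green theorem localizes to boundary charts, glues them with a partition of unity, and pairs the boundary terms of adjacent regions. To reach Theorem 1, it must also handle corners, rough boundaries, unbounded gradients and the noncompact support of $p$, by approximation or by the theory of sets of finite perimeter. Above, all geometric exceptions lie in the single null set $\Sigma\setminus T$, and the integrability assumptions are used directly. Neither $f$ nor $p$ is approximated.

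**Role of the zeroth-order identity.** For Gaussian or compactly supported $p$, identity (2) follows from (1) (Proposition 1, Appendix B). For any other smooth $p$, it can be dispensed with when the integrals in assumptions 1 and 2 converge locally uniformly (Proposition 2).

It cannot simply be deleted from the setting. Let $\gamma$ and $\Phi$ be the standard normal density and distribution function, and take

$$p(u,t)=t^2\,\gamma(t)\,\gamma(t^2u),\qquad f(u,t)=\mathbf 1_{t>0}.$$

The integral $\int p(u,t)\,du$ equals $\gamma(t)$ for $t\neq0$ and vanishes for $t=0$. So $p$ is a smooth symmetric density, the integrals in both assumptions are bounded in $x$, and $f_p(x)=\Phi(x_2)$. At $x=0$, the left side of (5) is $(0,\gamma(0))$ and the right side is zero. Thus the standing identity (2) does not follow from smoothness of $p$ alone, and any proof of (5) must use it or another condition on the tails.

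## 4 Applications to differentiable simulation

### 4.1 Differentiable collision detection

Let $a_1,\dots,a_K$ be the vertices of a convex polytope in $\mathbb R^3$, and let $f$ be the gradient of its support function $z\mapsto\max_i a_i\cdot z$. Let $\Sigma_{ij}$ be the planar set on which both $a_i$ and $a_j$ attain the maximum. No three vertices are collinear, so these sets overlap only within lines.

The map $f$ is piecewise constant and jumps by $a_i-a_j$ across $\Sigma_{ij}$. For Gaussian $p$, Theorem 1 applies to each component and recovers the smoothed Hessian of Scheffler et al. [2026, Eq. (15)]:

$$\nabla f_p(x)=\sum_{i<j}\frac{(a_i-a_j)(a_i-a_j)^\top}{\|a_i-a_j\|}\int_{\Sigma_{ij}}p(z-x)\,d\xi(z).$$

### 4.2 Grazing contacts and rough interfaces

Let $p$ be Gaussian on $\mathbb R^2$. The function $f(u,t)=(1+\sqrt{|t|})\mathbf 1_{t>0}$ has both a jump and the inverse square-root gradient of a grazing contact. It satisfies the assumptions of Theorem 1.

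So does $f(u,t)=u\,\mathbf 1_{t>h(u)}$, where $h(u)=u\sin(1/u)$ and $h(0)=0$. Its gradient is bounded, and $|u|\sqrt{1+h'(u)^2}\le1+2|u|$ gives assumption 2. Here the discontinuity curve has infinite length near the origin, so the Gauss–Green theorem for regions of locally finite perimeter does not apply directly. The proof in Section 3.1 covers both examples unchanged.

## 5 Conclusion

The corrected gradient formula expresses one fact: along almost every line, the total change of $f(\cdot)\,p(\cdot-x)$ is zero. Changes in $p$ give the zeroth-order gradient, smooth changes in $f$ give the first-order gradient, and jumps in $f$ give the surface correction.

**Limitations and future work.** The formula is not new, and we propose no estimator. The proof does show that the correction in a generic direction depends only on the crossings of lines of that direction. Locating these crossings cheaply in a full simulator, as Lakshtanov [2026] does for financial payoffs, is a separate problem.

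## A Proofs for Section 3.1

*Proof of Lemma 1.* Let

$$H(t)=\int_{-\infty}^t g'+\sum_{c\in C,\ c<t}[g](c).$$

By absolute convergence, $H$ has the same jumps as $g$, so $g-H$ extends continuously to $\mathbb R$. The extension is constant on each of the countably many intervals that make up $\mathbb R\setminus C$. Since $C$ is countable too, the extension has countable range. By the intermediate value theorem, it is a constant $\kappa$.

Thus $g$ tends to $\kappa$ at $-\infty$ and to $\kappa+H(+\infty)$ at $+\infty$. Both limits vanish because $g$ is integrable. Hence $H(+\infty)=0$, which is (3). $\square$

*Proof of Lemma 2.* We use the standard decomposition into nearly flat pieces. Let $\pi$ be the orthogonal projection onto $v^\perp$. For $z\in T$, put $a(z)=\nu(z)/(\nu(z)\cdot v)$, so that $a\cdot v=1$ and $\|a\|=1/|\nu\cdot v|\ge1$. Fix $0<\varepsilon<1$ and a countable dense subset $B$ of $\{b:b\cdot v=1\}$.

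*Step 1: nearly flat pieces.* By (T), each $z\in T$ admits $b\in B$ and an integer $k\ge1$ such that

$$\|a(z)-b\|\le\varepsilon,\qquad |b\cdot(z'-z)|\le\varepsilon\|z'-z\|\quad\text{for all }z'\in S\text{ with }\|z'-z\|<1/k. \tag{6}$$

Indeed, take $b$ within $\varepsilon/2$ of $a(z)$, and then $k$ large. For fixed $(b,k)$, the first condition is Borel in $z$ and the second is closed. So $T$ splits into countably many disjoint Borel pieces $P$, each satisfying (6) with a single pair $(b,k)$ and having diameter less than $1/k$.

*Step 2: the shadow of one piece.* The linear map $Lw=w-(b\cdot w)v$ takes values in $b^\perp$. By (6), it multiplies distances within $P$ by factors in $[1-\varepsilon,1+\varepsilon]$. Moreover $\pi=\pi\circ L$, and $\pi:b^\perp\to v^\perp$ is a linear bijection that multiplies area by the cosine $1/\|b\|$.

Consequently $\xi(P)<\infty$, and $\pi$ is bi-Lipschitz on $P$. In particular, each $\ell_y$ meets $P$ at most once. This proves the first two assertions. Since $\pi$ is also bi-Lipschitz on the compact closure of $P$, it sends Borel sets $A\subset P$ to Borel sets, and

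$$(1-\varepsilon)^{n-1}\xi(A)\le\|b\|\,\xi(\pi A)\le(1+\varepsilon)^{n-1}\xi(A).$$

On $P$ we have $\|b\|\,|\nu\cdot v|=\|b\|/\|a\|\in[1-\varepsilon,1+\varepsilon]$. Hence

$$(1-\varepsilon)^{n}\int_A|\nu\cdot v|\,d\xi\ \le\ \int_{v^\perp}\#(A\cap\ell_y)\,dy\ \le\ (1-\varepsilon)^{-n}\int_A|\nu\cdot v|\,d\xi. \tag{7}$$

*Step 3: summation.* Adding over the pieces extends (7) to every Borel $A\subset T$. Letting $\varepsilon\to0$ gives (4) for indicator functions. Linearity and monotone convergence give the general case. $\square$

## B Proofs for Section 3.2

**Setting.** The proof of Theorem 1 does not use this appendix. Here we assume that (1) converges absolutely for every $x$, and we do not assume (2). Since $p$ has a positive lower bound on some ball, $f$ is locally integrable.

**Proposition 1 (Usual kernels).** *If $p$ is Gaussian, or smooth with compact support, then $f_p$ is $\mathcal C^1$ and (2) holds.*

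*Proof.* It suffices to dominate $|f(z)|\,\|\nabla p(z-x-h)\|$ by an integrable function of $z$, uniformly for $\|h\|\le1$. For compact support, this follows from local integrability of $f$.

For a Gaussian, a linear change of variables reduces to the standard one. There are then constants $C_1,C_2$ such that, for $\|h\|\le1$,

$$\|\nabla p(w-h)\|\le C_1\,e^{2\|w\|}p(w)\le C_2\sum_{c\in\{-2,2\}^n}p(w-c).$$

The second inequality follows by choosing $c$ with the same signs as $w$. Each $|f(z)|\,p(z-x-c)$ is integrable by (1). $\square$

**Proposition 2 (Uniform tails).** *Suppose that the integrals in assumptions 1 and 2 of Theorem 1 are finite for every $x$. Suppose also that their parts over $\|z-x\|>R$, where $z=x+\omega$ in assumption 1, tend to zero as $R\to\infty$, locally uniformly in $x$. Then $f_p$ is $\mathcal C^1$ and (5) holds everywhere.*

*Proof.* Let $\chi:\mathbb R^n\to[0,1]$ be smooth, compactly supported and equal to $1$ on the unit ball. Put $p_R=p\,\chi(\cdot/R)$. The proof of Theorem 1 and the compactly supported case of Proposition 1 use neither the symmetry nor the normalization of the kernel. So $f_{p_R}$ is $\mathcal C^1$ and satisfies (5) with $p_R$ in place of $p$.

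As $R\to\infty$, $f_{p_R}\to f_p$ pointwise by dominated convergence. By hypothesis, the gradients $\nabla f_{p_R}$ converge locally uniformly to the right side of (5). That right side is therefore continuous and is the gradient of $f_p$. $\square$
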